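\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,bm,booktabs,cite}
\usepackage{algorithm,algorithmic}
\usepackage[margin=1in]{geometry}
\newtheorem{remark}{Remark}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\numberwithin{equation}{section}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\PS}{P_{\mathrm{St}}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}
\newenvironment{proof}{\noindent\textbf{Proof}.\ }{\hfill$\Box$\par\medskip}

\begin{document}
\title{Hidden symmetry and the sharp convergence factor of circulant-type preconditioning
for one-dimensional time-space fractional convection-diffusion equations}
\author{Claude}
\date{Autonomous unpublished manuscript}
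\maketitle

\begin{abstract}
Implicit difference schemes for one-dimensional time-space fractional convection-diffusion equations
(TSFCDEs), with coefficients depending only on time, produce nonsymmetric Toeplitz systems that are
commonly preconditioned by Strang's circulant. We determine the mesh-uniform convergence factor of this
method for three Gr\"unwald-type discretizations. For the spatial order $\beta\in(1,2)$ and diffusion
coefficients $d_\pm\ge0$ with $d_++d_->0$, put
\[
s_*=\frac{2\sqrt{d_+d_-}}{d_++d_-}\,\sin\frac{\beta\pi}{2},\qquad
\rho_*=\frac{s_*}{1+\sqrt{1-s_*^2}} .
\]
If the cell P\'eclet number is bounded, then $k$ steps of GMRES in the energy inner product reduce the
preconditioned residual by a factor $C_\varepsilon(\rho_*+\varepsilon)^k$ or better, for every
$\varepsilon>0$ and uniformly in both step sizes. The number $\rho_*$ cannot be lowered, so convergence is
uniformly superlinear exactly for one-sided diffusion. A restricted skew-circulant preconditioner, also
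applied in $\cO(N\log N)$ operations, attains the same factor uniformly for all P\'eclet numbers. For the
shifted Gr\"unwald formula and its two-term weighted version, this preconditioned matrix is self-adjoint in a
Hankel inner product. Its eigenvalues are then real and lie between $1/(1\pm\sin(\beta\pi/2))$, however strong
the convection is.

\emph{AMSC (2020)}: 65F08, 65F10, 65M06, 15B05, 35R11.
\end{abstract}

\section{Introduction}
\label{sec1}
Fractional convection-diffusion equations describe transport with long waiting times and long jumps, such as
the spreading of tracers in groundwater \cite{MK,BWM}. We consider the linear algebra of the TSFCDE
\begin{equation}
\begin{cases}
\partial^{\alpha}_{0,t}u=\gamma(t)\,\partial_xu+d_+(t)\,{}_0D_x^\beta u+d_-(t)\,{}_xD_1^\beta u+f,
&0<x<1,\ t>0,\\
u(0,t)=u(1,t)=0,\qquad u(x,0)=u_0(x).
\end{cases}
\label{pde}
\end{equation}
Here $\partial^\alpha_{0,t}$ is the Caputo derivative of order $\alpha\in(0,1]$, and ${}_0D_x^\beta$,
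${}_xD_1^\beta$ are the Riemann--Liouville derivatives of order $\beta\in(1,2)$ \cite{SKM}. We assume
$d_\pm\ge0$ and $d_++d_->0$ at the time levels under consideration.

Gu, Huang, Ji, Carpentieri and Alikhanov \cite{Gu} discretized (\ref{pde}) by the time formula of
\cite{Ali} and the space formula of \cite{HSC}. They solved the resulting nonsymmetric Toeplitz systems by a
Krylov method with Strang's circulant preconditioner \cite{Strang}. They proved that the preconditioner is
invertible, and they observed a few outlying eigenvalues and between 6 and 10 iterations on every grid. Their
estimate of $\cO(N\log N)$ operations per system rests on this observation, and the spectrum was left
unanalyzed.

The closest theory for this preconditioner is that of Lei and Sun \cite{LS}. They proved superlinear
convergence for the normal equations when $\alpha=1$, there is no convection, and $h^\beta/\tau$ stays away
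from zero, where $h$ and $\tau$ are the space and time steps. The last hypothesis makes the matrices well
conditioned, and it fails for the natural choice $\tau=h$. Symbol analysis \cite{DMS} describes the bulk of
the spectrum, but this does not bound the number of iterations for a nonnormal matrix.

Mesh-independent bounds were later obtained for sine transform preconditioners. Symmetric problems are treated
in \cite{NSV,HLNS}, Riesz problems with variable coefficients in \cite{LN}, and nonsymmetric
Riemann--Liouville problems by Lin, Huang, Ng and Sun \cite{LHNS} and, building on Pestana \cite{Pes}, by Li
and Hon \cite{LH}. Most of these works also cover several space dimensions, which we do not. Their
preconditioners approximate the symmetric part of the matrix, so the bounds deteriorate as the skew part grows.
For example, the factor in \cite{LH} tends to one as
$\frac{|d_+-d_-|}{d_++d_-}|\tan\frac{\beta\pi}2|\to\infty$, and a convection term would enter such an estimate
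through the P\'eclet number.

In this paper we prove the following results, with $s=\sin(\beta\pi/2)$ and $s_*,\rho_*$ as in the abstract.
All of them concern exact arithmetic.
\begin{enumerate}
\item For the weights of \cite{MT} and \cite{TZD}, a restricted skew-circulant matrix $P$ makes the
preconditioned matrix self-adjoint in a Hankel inner product, with spectrum in $[1/(1+s),1/(1-s)]$. A Chebyshev
iteration then converges in the energy norm with the factor $\tan\frac{(2-\beta)\pi}4$ and an explicit
constant, for all $h,\tau,d_\pm,\gamma$ (Theorem \ref{thm1}).
\item For these weights and for those used in \cite{Gu}, all but boundedly many eigenvalues lie near the
interval $[1/(1+s_*),1/(1-s_*)]$, and GMRES in the energy inner product converges uniformly with any factor
above $\rho_*$. This holds for $P$ at all P\'eclet numbers, and for Strang's preconditioner at bounded cell
P\'eclet numbers (Theorem \ref{thm2}).
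\item For both preconditioners and every fixed ratio $d_+/d_-\in(0,\infty)$, the factor $\rho_*$ is optimal
over all right-hand sides and grids (Theorem \ref{thm3}).
\end{enumerate}
Thus convection does not affect the factor, and unequal diffusion coefficients improve it.

The mechanism is as follows. Reversing the rows of a Toeplitz matrix makes it symmetric, a fact that Pestana and
Wathen \cite{PW} brought into preconditioning. The reversed matrix is indefinite. We observe that the reversed
\emph{difference} between the preconditioner and the matrix is definite, exactly or up to a compact error,
because the tails of the Gr\"unwald weights are moments of a positive measure. Several other ingredients are
classical: skew-circulant and sampled-symbol preconditioners \cite{KK,PS}, the capacitance matrix method
\cite{BDGG}, and self-adjointness in a nonstandard inner product \cite{BP}. Further credits are given where the
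ideas are used.

Section \ref{sec2} describes the discrete systems and their basic properties. Section \ref{sec3} introduces the
preconditioners and proves the three theorems. Section \ref{sec4} evaluates the factor for the examples of
\cite{Gu}, and Section \ref{sec5} concludes.

\section{Implicit difference schemes}
\label{sec2}
\subsection{Matrix form of the discretized TSFCDE}
Let $h=1/N$ with $N\ge4$, let $n=N-1$, and put $\delta=1-\beta/2\in(0,\frac12)$. The spatial weights are
generated by $\sum_{k\ge0}\omega_kz^k=(1-z)^\beta\lambda(z)$, where $\lambda$ is one of the polynomials
\begin{align*}
\text{(W1)}\quad&\lambda(z)=1,\\
\text{(W2)}\quad&\lambda(z)=1-\delta+\delta z,\\
\text{(W3)}\quad&\lambda(z)=\tfrac16\big[(3-2\delta)(2-\delta)+4\delta(2-\delta)z-\delta(1-2\delta)z^2\big].
\end{align*}
These give the shifted Gr\"unwald formula \cite{MT}, the second order formula of \cite{TZD}, and the formula of
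\cite{HSC} used in \cite{Gu}. In each case $\lambda(1)=1$.

For a function $f$ of $z=e^{\ii\theta}$, $|\theta|\le\pi$, with Fourier coefficients $f_k$, let
$T(f)=(f_{i-j})_{i,j=1}^n$. Writing $\hat x(z)=\sum_jx_jz^j$, we have
\begin{equation}
\bm y^*T(f)\bm x=\frac1{2\pi}\int_{-\pi}^{\pi}f\,\overline{\hat y}\,\hat x\,d\theta .
\label{form}
\end{equation}
Put $\psi(z)=-z^{-1}(1-z)^\beta\lambda(z)$, $G=T(\psi)=(-\omega_{i-j+1})$ and $Q=T(z^{-1}-z)$. At each time
level the scheme of \cite{Gu} has the coefficient matrix
\[
\eta I+\sigma\Big(\frac{d_+}{h^\beta}G+\frac{d_-}{h^\beta}G^T-\frac{\gamma}{2h}Q\Big),
\]
where $\sigma=1-\alpha/2$ and $\eta>0$ is of order $\tau^{-\alpha}$. After division by
$\sigma(d_++d_-)h^{-\beta}$, the system becomes $A\bm u=\bm g$ with
\begin{equation}
A=\nu I+pG+qG^T+cQ=T(a),\qquad a(z)=\nu+p\psi(z)+q\psi(z^{-1})+c(z^{-1}-z),
\label{A}
\end{equation}
\[
p=\frac{d_+}{d_++d_-},\qquad q=1-p,\qquad \nu=\frac{\eta h^\beta}{\sigma(d_++d_-)},\qquad
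c=-\frac{\gamma h^{\beta-1}}{2(d_++d_-)} .
\]
We call $|c|$ the cell P\'eclet number. From now on $N\ge4$, $\nu\ge0$, $p\in[0,1]$ and $c\in\mathbb R$ are free
parameters, so steady problems and other time formulae leading to (\ref{A}) are included. We set
\[
\chi=\frac{(\beta-1)\pi}2,\qquad s=\cos\chi=\sin\frac{\beta\pi}2,\qquad s_*=2\sqrt{pq}\,s .
\]
Unless stated otherwise, the constants in $\lesssim$, $\asymp$ and $\cO(\cdot)$ depend only on $\beta$. Between
Hermitian matrices, $\preceq$, $\lesssim$ and $\asymp$ refer to quadratic forms. The spectral and Frobenius
norms are $\|\cdot\|$ and $\|\cdot\|_F$.

\subsection{Analysis of the coefficient matrix}
The first lemma locates the symbol in a sector. For (W2) this is known; see \cite[Lemma 4.4]{LH}.

\begin{lemma}\label{sector}
For {\rm(W1)--(W3)} we have $\Re(e^{\pm\ii\chi}\psi)\ge0$ on the unit circle, and
$\Re\psi\asymp|\psi|\asymp|\theta|^\beta$.
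\end{lemma}
\begin{proof}
By conjugation we may take $0<\theta\le\pi$. Since $\psi=|1-z|^2(1-z)^{\beta-2}\lambda(z)$, we have
$\arg\psi=\delta(\pi-\theta)+\arg\lambda$. In the three cases $\Im\lambda\ge0$, and $\Re\lambda$ is at least
$1$, $\beta-1$ and $(\beta^2-1)/3$, respectively. It therefore suffices to show
$\Im(e^{-\ii\delta\theta}\lambda)\le0$, because then $0\le\arg\psi\le\delta\pi=\pi/2-\chi$.

This is clear for (W1). For the other cases we use that $x^{-1}\sin x\ge y^{-1}\sin y$ if $0<x\le\pi$ and
$x\le y\le2\pi$. For (W2) the imaginary part is $\delta\sin((1-\delta)\theta)-(1-\delta)\sin(\delta\theta)\le0$.
For (W3) it equals $-\frac16\delta(2-\delta)w(\theta)$, where
\[
w(\theta)=\frac{3-2\delta}{\delta}\sin(\delta\theta)-4\sin((1-\delta)\theta)
+\frac{1-2\delta}{2-\delta}\sin((2-\delta)\theta).
\]
Here $w(0)=0$ and
\[
w'(\theta)=2\sin\frac\theta2\,\Big[(3-2\delta)\sin\frac{(1-2\delta)\theta}2
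-(1-2\delta)\sin\frac{(3-2\delta)\theta}2\Big]\ge0 .
\]
Hence $w\ge0$.
\end{proof}

By this lemma, $H=(A+A^T)/2=T(\nu+\Re\psi)$ is positive definite. The energy norm is
$\|\bm x\|_H=\|H^{1/2}\bm x\|$, and for matrices $\|X\|_H=\|H^{1/2}XH^{-1/2}\|$. We abbreviate
$\widetilde X=H^{-1/2}XH^{-1/2}$. As $\widetilde A-I$ is skew-symmetric,
\begin{equation}
\|\widetilde A^{-1}\|\le1,\qquad\text{that is,}\qquad\|\bm x\|_H\le\|A\bm x\|_{H^{-1}} .
\label{coer}
\end{equation}
Let $J$ be the reversal matrix, $(J\bm x)_i=x_{N-i}$. Every Toeplitz matrix $X$ satisfies $JXJ=X^T$. Hence $JA$
and $A^{-1}J$ are symmetric, and $J$ commutes with $H$. The next lemma is a discrete Hardy inequality.

\begin{lemma}\label{hardy}
Let $\la i\ra=\min(i,N-i)$ and $\Delta=\operatorname{diag}(\la i\ra^{\beta/2})$. Then
$N^{-\beta}I\preceq\Delta^{-2}\lesssim H$.
\end{lemma}
\begin{proof}
The bound $|1-e^{\ii k\theta}|^2\le\min(4,k^2\theta^2)$ gives
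$\sum_{k\ge1}k^{-1-\beta}|1-e^{\ii k\theta}|^2\lesssim|\theta|^\beta$. Extend $\bm x$ by zero. Then
(\ref{form}) and Lemma \ref{sector} yield
\[
\bm x^*H\bm x\gtrsim\sum_{k\ge1}k^{-1-\beta}\sum_{i\in\mathbb Z}|x_i-x_{i+k}|^2
\ge\sum_{i=1}^n|x_i|^2\sum_{k\ge\la i\ra}k^{-1-\beta},
\]
where we kept only pairs with exactly one index in $\{1,\dots,n\}$. The last sum over $k$ is at least
$\la i\ra^{-\beta}/\beta$.
\end{proof}

We call a matrix $F$ a \emph{remainder} if
\begin{equation}
|F_{ij}|\lesssim(N-|i-j|)^{-2-\beta}+N^{-1-\beta}.
\label{rem}
\end{equation}

\begin{lemma}\label{remlem}
If $F$ is a remainder, then $\|\widetilde F\|_F\lesssim1$ and
$\|\Delta F\bm e_j\|^2\lesssim\la j\ra^{-3-\beta}+N^{-1-\beta}$.
\end{lemma}
\begin{proof}
The number $k=N-|i-j|$ is at least $\max(\la i\ra,\la j\ra)$. Each value of $k$ occurs at most twice in a column
and at most $2k$ times in all. Summing $\la i\ra^\beta|F_{ij}|^2$ over $i$ gives the column bound. By Lemma
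\ref{hardy}, $\|\widetilde F\|_F^2\lesssim\|\Delta F\Delta\|_F^2\lesssim\sum_kk^{1+2\beta}k^{-4-2\beta}+1
\lesssim1$.
\end{proof}

Finally we record the moment structure of the weights. By the beta integral, the coefficients of $(1-z)^\beta$
satisfy
\[
g_k=\frac{\sin2\chi}{\pi}\int_0^1r^{k-\beta-1}(1-r)^\beta\,dr
=\frac{k^{-1-\beta}}{\Gamma(-\beta)}+\cO(k^{-2-\beta}),\qquad k\ge2 .
\]
For (W1) and (W3) let $d\mu=\pi^{-1}\sin(2\chi)\,r^{2-\beta}(1-r)^\beta dr$ on $(0,1)$. For (W2) multiply this
density by $1-\delta+\delta/r$. In each case $\mu$ is a finite positive measure, and its moments
$\mu_k=\int r^kd\mu$, $k\ge0$, satisfy
\begin{equation}
\omega_{k+3}=\mu_k\quad\text{for (W1), (W2)},\qquad
\omega_{k+3}=\mu_k+\cO((k+1)^{-2-\beta})\quad\text{for (W3)}.
\label{mom}
\end{equation}

\section{Preconditioned iterative solvers and their convergence}
\label{sec3}
\subsection{Two preconditioners and the hidden symmetry}
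Strang's preconditioner $\PS$ is the circulant of order $n$ that agrees with $A$ on the diagonals $|i-j|<n/2$.
For even $n$, its diagonals $|i-j|=n/2$ are zero. For all three weight sequences, $\omega_0+\omega_2\ge0$,
$\omega_k>0$ for $k\ge3$, and $\sum_k\omega_k=0$ \cite{MT,TZD,HSC}. So the symmetric part of $\PS$ is strictly
diagonally dominant with positive diagonal, and $\PS$ is nonsingular; compare \cite[Theorem 3.1]{Gu}.
\emph{Whenever $\PS$ is used, we assume $|c|\le c_0$, and constants may also depend on $c_0$.} If
$\gamma/(d_++d_-)$ is bounded, this assumption holds on all grids.

To define the second preconditioner, let $|\zeta|=1$. For $f$ with summable Fourier coefficients put
\begin{equation}
T_\zeta(f)=\Big(\sum_{m\in\mathbb Z}\zeta^mf_{i-j+mN}\Big)_{i,j=1}^n,\qquad\text{so that}\qquad
\bm y^*T_\zeta(f)\bm x=\frac1N\sum_{z^N=\zeta}f\,\overline{\hat y}\,\hat x .
\label{twist}
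\end{equation}
The \emph{restricted skew-circulant preconditioner} is
\[
P=T_{-1}(a).
\]
It is the leading $n\times n$ block of the skew-circulant matrix
$Z=\big(N^{-1}\sum_{z^N=-1}a(z)z^{j-i}\big)_{i,j=1}^N$. Since the period $N$ exceeds $n$, the convection term
does not wrap around into the corners of $P$.

As $\Re a>0$ at the nodes $z^N=-1$, both $Z$ and $P$ have positive definite symmetric parts. Algorithm
\ref{alg} applies $P^{-1}$ in $\cO(N\log N)$ operations. Indeed, $y'_N=N^{-1}\sum_{z^N=-1}1/a(z)$ has positive
real part, the vector in Step 3 has last entry zero, and its image under $Z$ starts with $\bm g$.

\begin{algorithm}[ht]
\caption{Compute $P^{-1}\bm g$}\label{alg}
\begin{algorithmic}[1]
\STATE Compute $\bm y'=Z^{-1}\bm e_N$ by FFTs (once for each matrix)
\STATE Compute $\bm y=Z^{-1}(\bm g^T,0)^T$ by FFTs
\STATE Return the first $n$ entries of $\bm y-(y_N/y'_N)\bm y'$
\end{algorithmic}
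\end{algorithm}

We write $\cP$ for either preconditioner, with $\varsigma=1$ for $P$ and $\varsigma=-1$ for $\PS$. Let
$\bm v_r=(1,r,\dots,r^{n-1})^T$, and define the Hankel matrices
\[
B=\int_0^1\frac{\bm v_r\bm v_r^T}{1+r^N}\,d\mu(r),\qquad M=pJBJ+qB,\qquad
L=\Big(\frac{(i+j)^{-1-\beta}}{\Gamma(-\beta)}\Big)_{i,j=1}^n .
\]
Both $B$ and $M$ are positive definite, since $\mu$ has infinite support.

\begin{lemma}\label{struct}
The matrices $\cP-A-\varsigma JM$ and $\cP-A-\varsigma(pLJ+qJL)$ are remainders. For {\rm(W1)} and {\rm(W2)} we
have exactly $P-A=JM$.
\end{lemma}
\begin{proof}
Since $\psi_k=0$ for $k\le-2$, the terms with $m<0$ in $T_\zeta(\psi)$ vanish. We sum the terms with $m\ge1$ by
(\ref{mom}) and obtain
\begin{equation}
T_\zeta(\psi)=G-\Big(\int_0^1\frac{\zeta\,\bm v_r\bm v_r^T}{1-\zeta r^N}\,d\mu\Big)J+F_\zeta .
\label{Tz}
\end{equation}
Here $F_\zeta=0$ for (W1) and (W2), while for (W3) it is a remainder uniformly in $\zeta$. Moreover,
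$T_{-1}(\psi(z^{-1}))=T_{-1}(\psi)^T$, and $T_{-1}$ agrees with $T$ on $1$, $z$ and $z^{-1}$. Hence
$P-A=pBJ+qJB+pF_{-1}+qF_{-1}^T$, and $pBJ+qJB=JM$. Next,
\[
B_{ij}=\mu_{i+j-2}+\cO(\mu_N)=L_{ij}+\cO((i+j)^{-2-\beta}+N^{-1-\beta}),
\]
so $JM-pLJ-qJL$ is a remainder. This proves the assertions for $P$.

For $\PS$, let $i-j<-n/2$. The $(i,j)$ entry of $\PS-A$ is $a_{n+i-j}-a_{i-j}$, where $a_k=-p\omega_{k+1}$ for
$k\ge2$, $|a_1|\lesssim1$ and $|a_{i-j}|\lesssim N^{-1-\beta}$. It thus equals $-p(LJ)_{ij}$ up to an error of
size (\ref{rem}), while $(JL)_{ij}=\cO(N^{-1-\beta})$. The case $i-j>n/2$ is symmetric. For $|i-j|\le n/2$, the
entries of $\PS-A$, $LJ$ and $JL$ are all $\cO(N^{-1-\beta})$.
\end{proof}

The key estimate converts the sector of Lemma \ref{sector} into a bound for $B$. Deriving a Hankel bound from
the argument of an analytic function goes back to Helson and Szeg\H{o} \cite{HS}. Here a suitable choice of
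$\zeta$ controls both ends of the interval at once.

\begin{lemma}\label{key}
We have $B+JBJ\preceq2sH+E$, where $E$ is real symmetric and $\|\widetilde E\|_F\lesssim1$. For {\rm(W1)} and
{\rm(W2)} one can take $E=0$.
\end{lemma}
\begin{proof}
Let $\bm y$ be real with $J\bm y=\pm\bm y$, and choose $\zeta=\pm e^{-\ii\chi}$ with the same sign. By
(\ref{twist}) and Lemma \ref{sector}, $\Re\big(e^{\ii\chi}\bm y^TT_\zeta(\psi)\bm y\big)\ge0$. Let $E_\pm$ be
the symmetric part of the entrywise real part of $e^{\ii\chi}F_\zeta$. Inserting (\ref{Tz}), we get
\[
\int_0^1\Re\frac1{1-\zeta r^N}\,(\bm v_r^T\bm y)^2\,d\mu\le s\,\bm y^TG\bm y+\bm y^TE_\pm\bm y .
\]
Now $\Re\frac1{1-w}\ge\frac1{1+|w|}$ for $|w|<1$, and $\bm y^TG\bm y\le\bm y^TH\bm y$. Therefore
\[
\bm y^T(B+JBJ)\bm y=2\bm y^TB\bm y\le2s\,\bm y^TH\bm y+2\bm y^TE_\pm\bm y .
\]
The matrices $B+JBJ$ and $H$ commute with the projections $\Pi_\pm=(I\pm J)/2$. So the claim holds with
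$E=2\Pi_+E_+\Pi_++2\Pi_-E_-\Pi_-$, by Lemma \ref{remlem}.
\end{proof}

For $0\le t<1$ put
\[
\cI(t)=\Big[\frac1{1+t},\frac1{1-t}\Big],\qquad\rho(t)=\frac t{1+\sqrt{1-t^2}} .
\]
Then $\rho_*=\rho(s_*)\le\rho(s)=\tan\frac{(2-\beta)\pi}4$. For $t>0$, let $\phi_{k,t}$ be the Chebyshev
polynomial of degree $k$ for $\cI(t)$, normalized by $\phi_{k,t}(0)=1$. Its maximum modulus on $\cI(t)$ is
\begin{equation}
e_k(t)=\frac{2\rho(t)^k}{1+\rho(t)^{2k}} .
\label{cheb}
\end{equation}

\begin{theorem}\label{thm1}
Let the weights be {\rm(W1)} or {\rm(W2)}, and let $N\ge4$, $\nu\ge0$, $p\in[0,1]$ and $c\in\mathbb R$ be
arbitrary.
\begin{itemize}
\item[{\rm(i)}] The Hankel matrix $M=J(P-A)$ is positive definite, and $P^{-1}A$ is self-adjoint in the inner
product $\bm y^*M\bm x$. Its eigenvalues lie in $\cI(s)$.
\item[{\rm(ii)}] For $k\ge1$, the polynomial $\phi(\xi)=(1-\xi)\phi_{k-1,s}(\xi)$ satisfies
\[
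\|\phi(P^{-1}A)\|_H\le\frac{4s}{1-s}\Big(\tan\frac{(2-\beta)\pi}4\Big)^{k-1}.
\]
\end{itemize}
\end{theorem}
\begin{proof}
Put $K=A^{-1}(P-A)=A^{-1}JM$, so that $P^{-1}A=(I+K)^{-1}$. The matrix
$S=M^{1/2}KM^{-1/2}=M^{1/2}A^{-1}JM^{1/2}$ is real symmetric. This gives the self-adjointness, and it shows that
every eigenvalue $\kappa$ of $K$ is real and has a real eigenvector.

For every real $\bm x$ we have $\bm x^T(P-A)\bm x=\bm x^TBJ\bm x=\frac12\bm x^T(B+JBJ)J\bm x$. The matrix
$B+JBJ$ is positive definite and commutes with $J$, so Lemma \ref{key} gives
\begin{equation}
|\bm x^T(P-A)\bm x|\le s\,\bm x^TH\bm x .
\label{equiv}
\end{equation}
For a real eigenvector, $\bm x^T(P-A)\bm x=\kappa\,\bm x^TA\bm x=\kappa\,\bm x^TH\bm x$. The skew part of $A$,
and with it the convection, has dropped out. Hence $|\kappa|\le s$, which proves (i).

For any function $f$ on the spectrum of $K$ we have $Kf(K)=A^{-1}JM^{1/2}f(S)M^{1/2}$. Since
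$M\preceq B+JBJ\preceq2sH$, it follows from (\ref{coer}) that
\begin{equation}
\|Kf(K)\|_H\le2s\max_{\kappa\in\operatorname{spec}K}|f(\kappa)| .
\label{calc}
\end{equation}
Take $f(\kappa)=(1+\kappa)^{-1}\phi_{k-1,s}((1+\kappa)^{-1})$. Then $Kf(K)=\phi(P^{-1}A)$, and (ii) follows from
(\ref{cheb}).
\end{proof}

\begin{remark}
The matrix $\phi(P^{-1}A)$ propagates the error of one preconditioned Richardson step followed by $k-1$
Chebyshev steps. This iteration needs $\cO(N)$ storage and no inner products, and its parameters depend only on
$\beta$.
\end{remark}

\subsection{Uniform convergence of preconditioned GMRES}
For (W3) and for $\PS$, the symmetry holds only up to a remainder. We now show that the remainder does not
change the convergence factor, and that $s$ can be replaced by $s_*$.

A family of matrices is called \emph{uniformly compact} if it is bounded in norm and, for each $\varepsilon>0$,
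there is an $m$ such that every member lies within $\varepsilon$ of a matrix of rank at most $m$. Our families
are indexed by $(N,\nu,p,c)$. A family with bounded Frobenius norms is uniformly compact. The property is
preserved by sums and by products with bounded families.

Lemmas \ref{remlem}, \ref{struct} and \ref{key} show that, for all three weight sequences,
\begin{equation}
\|H^{-1/2}(\cP-A)H^{-1/2}\|\lesssim1\qquad\text{and}\qquad\|V\|\lesssim1,\quad\text{where }V=B^{1/2}H^{-1/2}.
\label{bdd}
\end{equation}
We also have
\begin{equation}
\frac1N\sum_{z^N=-1}(\Re a)\,|\hat x|^2\asymp\|\bm x\|_H^2,\qquad\bm x\in\mathbb C^n .
\label{MZ}
\end{equation}
For (W1) this follows from (\ref{equiv}). It then holds for the other weights too, because
$\Re a\asymp\nu+|\theta|^\beta$ in all cases.

The matrix $B$ is concentrated at the left end of the grid and $JBJ$ at the right end. The next lemma says that
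$A^{-1}$ couples the two ends only compactly, however large $|c|$ is.

\begin{lemma}\label{dec}
The family $X=B^{1/2}A^{-1}JB^{1/2}$, with $N\ge4$, $\nu\ge0$, $p\in[0,1]$ and $c\in\mathbb R$, is uniformly
compact.
\end{lemma}
\begin{proof}
The family $X=V\widetilde A^{-1}JV^T$ is bounded. Let $\Omega=\operatorname{diag}(e^{\ii\pi j/N})_{j=1}^n$.
Then $A\Omega-\Omega A=\Omega T(b)$ with $b(z)=a(ze^{-\ii\pi/N})-a(z)$, and therefore
\begin{equation}
\begin{split}
2X={}&B^{1/2}(I-\Omega)A^{-1}JB^{1/2}+B^{1/2}A^{-1}(I+\Omega)JB^{1/2}\\
&+B^{1/2}A^{-1}\Omega\,T(b)A^{-1}JB^{1/2}.
\end{split}
\label{three}
\end{equation}
Since $B_{jj}\lesssim j^{-1-\beta}$, Lemma \ref{hardy} gives
\[
\|B^{1/2}(I-\Omega)H^{-1/2}\|_F^2\lesssim\|B^{1/2}(I-\Omega)\Delta\|_F^2
\lesssim\sum_{j=1}^nj^{-1-\beta}(j/N)^2j^\beta\lesssim1 .
\]
As $(I+\Omega)J=J(I-\Omega)^*$, the first two terms in (\ref{three}) are uniformly compact. Furthermore,
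$\Omega H\Omega^*=T(\Re a(ze^{\ii\pi/N}))\lesssim H+N^{-\beta}I\lesssim H$, so $H^{-1/2}\Omega H^{1/2}$ is
bounded. It remains to show that, for each $R\ge1$, the matrix $H^{-1/2}T(b)A^{-1}H^{1/2}$ lies within
$\cO(1/R)$ of a matrix whose rank is bounded in terms of $R$ and $\beta$. Write $b=b_1+b_2$, where $b_1$ comes
from the diffusion terms and $b_2$ from the convection term.

\emph{Diffusion.} From $|d\psi/d\theta|\lesssim|\theta|^{\beta-1}$ we get
$|b_1|\lesssim N^{-1}(|\theta|+N^{-1})^{\beta-1}$. On $|\theta|\ge R/N$ this is $\cO(R^{-1}\Re a)$. By
(\ref{form}), this part of $b_1$ contributes a matrix of norm $\cO(1/R)$ to $H^{-1/2}T(b_1)H^{-1/2}$. On
$|\theta|<R/N$ we have $|b_1|\lesssim R^{\beta-1}N^{-\beta}$. Since
$\|T(f)\|_F^2\le\frac n{2\pi}\int|f|^2d\theta$ and $\|H^{-1}\|\lesssim N^\beta$, this part contributes a matrix
of Frobenius norm $\cO(R^\beta)$. Together with (\ref{coer}), this settles $b_1$.

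\emph{Convection.} We have $|b_2|\le2\pi|c|/N$, and $2|c\sin\theta|\le|\Im a|+|\psi|\lesssim|a|$ by Lemma
\ref{sector}. Hence $|b_2|\lesssim|a|/R$ at all nodes $z^N=-1$, except for the $\cO(R)$ nodes with
$|\sin\theta|<R/N$. Given $\bm x\in\mathbb C^n$, define $\bm w\in\mathbb C^N$ by $\hat w=a\hat x/\Re a$ at the
$N$ nodes. Restrict $\bm x$ to the subspace, of codimension $\cO(R)$, on which $w_N=0$ and $\hat x$ vanishes at
the exceptional nodes. We may then regard $\bm w$ as a vector in $\mathbb C^n$. By (\ref{MZ}), (\ref{twist}),
(\ref{bdd}) for $P$, and (\ref{coer}),
\[
\|\bm w\|_H^2\asymp\frac1N\sum_{z^N=-1}a\,\overline{\hat w}\,\hat x=\bm w^*P\bm x
\lesssim\|\bm w\|_H\|A\bm x\|_{H^{-1}} .
\]
The matrix $T(b_2)$ is tridiagonal and equals $T_{-1}(b_2)$. So for every $\bm y\in\mathbb C^n$,
\[
|\bm y^*T(b_2)\bm x|\lesssim\frac1{RN}\sum_{z^N=-1}(\Re a)\,|\hat y|\,|\hat w|
\lesssim\frac1R\,\|\bm y\|_H\|A\bm x\|_{H^{-1}} .
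\]
Thus $H^{-1/2}T(b_2)A^{-1}H^{1/2}$ has norm $\cO(1/R)$ on a subspace of codimension $\cO(R)$, as required.
\end{proof}

It is a classical principle that compact perturbations do not alter asymptotic convergence factors, because the
outlying eigenvalues can be annihilated \cite{Nev,CIKM}. We need a version that is uniform over a family and
requires no bound on the preconditioned matrix itself.

\begin{lemma}\label{abs}
Fix $t\in(0,1)$. Consider a family of real square matrices $K=UW+F$ with $I+K$ nonsingular, where $U,W$ are
bounded and $F$ is uniformly compact. Suppose that $WU$ is real symmetric and differs from a matrix of norm at
most $t$ by a uniformly compact family. Then for every $\varepsilon>0$ there is a constant $C$, the same for
the whole family, with the following properties. At most $C$ eigenvalues of $(I+K)^{-1}$ lie farther than
$\varepsilon$ from $\cI(t)$. For each $k$, some real polynomial $\phi$ of degree at most $k$ with $\phi(0)=1$
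satisfies
\[
\|\phi((I+K)^{-1})\|\le C(\rho(t)+\varepsilon)^k .
\]
\end{lemma}
\begin{proof}
In this proof, all bounds may depend on $t$, $\varepsilon$ and the family. Let $\cN_r\subset\mathbb C$ be the
closed $r$-neighbourhood of $[-t,t]$. Choose $0<\vartheta<(1-t)/3$ so small that, for $z\in\cN_{3\vartheta}$,
the point $(1+z)^{-1}$ is within $\varepsilon$ of $\cI(t)$ and
\begin{equation}
|\phi_{k,t}((1+z)^{-1})|\le2(\rho(t)+\varepsilon)^k\qquad\text{for all }k .
\label{nbhd}
\end{equation}
This is possible by the usual bound for Chebyshev polynomials on ellipses.

\emph{Step 1: reduction to bounded rank.} Let $\Pi$ be the spectral projection of $WU$ for the eigenvalues of
modulus greater than $t+\vartheta/2$. By the hypothesis on $WU$, its rank is bounded. With $U'=U(I-\Pi)$, the
identity
\[
(z-U'W)^{-1}=z^{-1}\big(I+U'(z-WU')^{-1}W\big)
\]
shows that the resolvent of $U'W$ is bounded outside $\cN_\vartheta$, say by $C_1$. Split $F=F'+F''$, where
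$\|F'\|\le1/(2C_1)$ and $F''$ has bounded rank. Put $K_0=U'W+F'$ and $K_1=K-K_0$. Then
$\|(z-K_0)^{-1}\|\le2C_1$ outside $\cN_\vartheta$, and $K_1$ is bounded, with rank at most a fixed $m$.

\emph{Step 2: choice of a contour.} The function
\[
d(z)=\det\big(I-(z-K_0)^{-1}K_1\big)=\frac{\det(z-K)}{\det(z-K_0)}
\]
is analytic outside $\cN_\vartheta$, and $d(\infty)=1$. All but at most $2m$ singular values of
$I-(z-K_0)^{-1}K_1$ equal one. Hence $|d(z)|$ and $|d(z)|\,\|(z-K)^{-1}\|$ are uniformly bounded there.

We claim that there is a $C_2$ such that each member of the family admits an $r\in[2\vartheta,3\vartheta]$ for
which $|d|\ge1/C_2$ on $\partial\cN_r$ and $d$ has at most $C_2$ zeros outside $\cN_r$. Otherwise, take members
that violate this for $C_2=1,2,\dots$. By Montel's theorem, a subsequence of their functions $d$ converges
locally uniformly on the complement of $\cN_\vartheta$ in the Riemann sphere. The limit equals one at infinity,
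so it has finitely many zeros outside $\cN_{3\vartheta/2}$. Choose $r$ such that none of them lies on
$\partial\cN_r$. Hurwitz's theorem now gives a contradiction. The claim proves the eigenvalue count, and it
bounds $(z-K)^{-1}$ on $\partial\cN_r$.

\emph{Step 3: the polynomial.} Let $\kappa_1,\dots,\kappa_l$, $l\le C_2$, be the eigenvalues of $K$ outside
$\cN_r$, listed with algebraic multiplicity. For $k\ge l$ define the real polynomial
\[
\phi(\xi)=\phi_{k-l,t}(\xi)\prod_{j=1}^l\big(1-(1+\kappa_j)\xi\big).
\]
Then $\phi((I+K)^{-1})$ vanishes on the generalized eigenspaces of the $\kappa_j$. Consequently
\[
\phi((I+K)^{-1})=\frac1{2\pi\ii}\int_{\partial\cN_r}\phi_{k-l,t}\Big(\frac1{1+z}\Big)
\prod_{j=1}^l\frac{z-\kappa_j}{1+z}\;(z-K)^{-1}\,dz .
\]
Since $|\kappa_j|\le\|K\|$, the product is bounded, and (\ref{nbhd}) gives the estimate. For $k<l$ take $\phi=1$
and enlarge $C$.
\end{proof}

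By \emph{$H$-GMRES} we mean unrestarted GMRES for $\cP^{-1}A\bm u=\cP^{-1}\bm g$ in the inner product
$\bm y^TH\bm x$. Its residuals $\bm r_k=\cP^{-1}(\bm g-A\bm u_k)$ minimize $\|\phi(\cP^{-1}A)\bm r_0\|_H$ over
all polynomials of degree at most $k$ with $\phi(0)=1$. As $H$ is Toeplitz, step $k$ costs $\cO(N\log N+kN)$
operations.

\begin{theorem}\label{thm2}
Let the weights be {\rm(W1)}, {\rm(W2)} or {\rm(W3)}. Let either $\cP=P$ and $c\in\mathbb R$, or $\cP=\PS$ and
$|c|\le c_0$. For every $\varepsilon>0$ there is a constant $C$, depending only on $\beta$ and $\varepsilon$
(and on $c_0$ in the second case), such that for all $N\ge4$, $\nu\ge0$ and $p\in[0,1]$:
\begin{itemize}
\item[{\rm(i)}] at most $C$ eigenvalues of $\cP^{-1}A$ lie farther than $\varepsilon$ from $\cI(s_*)$;
\item[{\rm(ii)}] the $H$-GMRES residuals satisfy $\|\bm r_k\|_H\le C(\rho_*+\varepsilon)^k\|\bm r_0\|_H$ for all
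$k\ge0$.
\end{itemize}
\end{theorem}
\begin{proof}
Let $Y=[\sqrt q\,B^{1/2},\ \sqrt p\,JB^{1/2}]$, so that $M=YY^T$. Put $U=\varsigma H^{1/2}A^{-1}JY$ and
$W=Y^TH^{-1/2}$. Both are bounded, by (\ref{coer}) and (\ref{bdd}). By Lemmas \ref{struct} and \ref{remlem},
\[
H^{1/2}A^{-1}\cP H^{-1/2}=I+UW+F,\qquad\|F\|_F\lesssim1 .
\]
The matrix $\varsigma WU=Y^TA^{-1}JY$ is symmetric and has the block form
\[
\begin{bmatrix}
q\,B^{1/2}A^{-1}JB^{1/2}&\sqrt{pq}\;V\widetilde A^{-1}V^T\\[2pt]
\sqrt{pq}\;V\widetilde A^{-T}V^T&p\,B^{1/2}A^{-T}JB^{1/2}
\end{bmatrix}.
\]
The diagonal blocks are uniformly compact by Lemma \ref{dec}, since $A^T$ is also of the form (\ref{A}).

By Lemma \ref{key}, $V^TV\preceq2sI+\widetilde E$. Cut off the singular values of $V$ at $\sqrt{2s}$. This gives
$V=V_1+V_2$ with $\|V_1\|^2\le2s$, and Weyl's monotonicity principle shows that $\|V_2\|_F\lesssim1$. By
(\ref{coer}), the off-diagonal part therefore differs from a matrix of norm at most $2s\sqrt{pq}=s_*$ by a
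uniformly compact family.

Choose finitely many numbers $t\in(0,1)$ such that every $s_*\in[0,s]$ has one with $t\ge s_*$,
$\rho(t)\le\rho_*+\varepsilon/2$, and $\cI(t)$ within $\varepsilon/2$ of $\cI(s_*)$. For each of them, apply
Lemma \ref{abs} with $\varepsilon/2$ to the subfamily with $s_*\le t$. This proves (i) and (ii).
\end{proof}

\begin{remark}
Three consequences are immediate.
\begin{enumerate}
\item By (\ref{coer}) and (\ref{bdd}), the error satisfies
$\|\bm u-\bm u_k\|_H=\|A^{-1}\cP\bm r_k\|_H\lesssim\|\bm r_k\|_H$. For $\cP=P$, (\ref{bdd}) and (\ref{MZ}) give
the reverse bound as well, so {\rm(ii)} then holds for the errors too.
\item A fixed relative residual tolerance is reached in a bounded number of steps. The cost is thus
$\cO(N\log N)$ operations per system, with no relation between $\tau$ and $h$.
\item The condition number of $H$ is $\cO(N^\beta)$. So GMRES in the Euclidean inner product satisfies
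{\rm(ii)} in the Euclidean norm with $CN^{\beta/2}$ in place of $C$. This adds $\cO(\log N)$ steps to the bound.
\end{enumerate}
\end{remark}

\subsection{Sharpness of the convergence factor}
In this subsection the weights are any of (W1)--(W3), $\cP$ is either preconditioner, and $p\in(0,1)$ is fixed.
We consider any sequence of problems with
\begin{equation}
N\to\infty,\qquad\nu\to0,\qquad c\to0 .
\label{lim}
\end{equation}
This is ordinary mesh refinement: for constant coefficients and $\tau=h$, the numbers $\nu$ and $c$ decay like
$h^{\beta-\alpha}$ and $h^{\beta-1}$. Put $K=A^{-1}(\cP-A)$, so that $\cP^{-1}A=(I+K)^{-1}$ and
$\|K\|_H\lesssim1$.

We construct approximate eigenvectors of $K$ near the two ends of the grid. For $u,w\in C_c^\infty(0,\infty)$
and $\ell\ge1$, let
\begin{equation}
\bm u_\ell=(u(i/\ell))_{i=1}^n,\qquad\bm w_\ell=(w(i/\ell))_{i=1}^n,\qquad\bm x_\ell=\bm u_\ell+J\bm w_\ell .
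\label{quasi}
\end{equation}
The profiles will be truncated powers, as in proofs of sharpness for fractional Hardy inequalities \cite{BD}.

\begin{lemma}\label{qm}
For every $\kappa\in[-s_*,s_*]$ and $\varepsilon>0$ there are real $u,w\in C_c^\infty(0,\infty)$, not both zero,
such that along (\ref{lim})
\[
\limsup_{\ell\to\infty}\ \limsup_{N\to\infty}\
\frac{\|(K-\kappa)\bm x_\ell\|_H}{\|\bm x_\ell\|_H}<\varepsilon .
\]
\end{lemma}
\begin{proof}
The case $\kappa=0$ follows by taking a small nonzero $\kappa$, so we assume $\kappa\ne0$.

\emph{Step 1: passage to the half-line.} On $(0,\infty)$ define
\[
\mathcal D=-p\,{}_0D_x^\beta-q\,{}_xD_\infty^\beta,\qquad
\mathcal Lu(x)=\frac1{\Gamma(-\beta)}\int_0^\infty\frac{u(x')\,dx'}{(x+x')^{1+\beta}},
\]
and let $\mathcal D'$ be $\mathcal D$ with $p$ and $q$ interchanged. Put $D=pG+qG^T$. By Lemma \ref{struct},
with a remainder $F$,
\begin{align*}
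(\cP-A-\kappa A)\bm x_\ell={}&(\varsigma pL\bm w_\ell-\kappa D\bm u_\ell)
+J(\varsigma qL\bm u_\ell-\kappa D^T\bm w_\ell)\\
&+\varsigma(pLJ\bm u_\ell+qJLJ\bm w_\ell)-\kappa(\nu I+cQ)\bm x_\ell+F\bm x_\ell .
\end{align*}
By (\ref{coer}) and Lemma \ref{hardy},
$\|(K-\kappa)\bm x_\ell\|_H\lesssim\|\Delta(\cP-A-\kappa A)\bm x_\ell\|$.

Fix $u,w,\ell$ and consider the second line. The entries of its first term are of order $N^{-1-\beta}$. Its
second term is supported within a fixed distance of the ends, and $\nu,c\to0$. After multiplication by $\Delta$,
both therefore tend to zero in norm. By the column bound in Lemma \ref{remlem},
$\limsup_N\|\Delta F\bm x_\ell\|\le C_{u,w}\,\ell^{-(1+\beta)/2}$, which is $o(\ell^{(1-\beta)/2})$.

In the first line, regard $D$ and $L$ as semi-infinite matrices. As $\ell\to\infty$, the differences
$\ell^\beta(D\bm u_\ell)_i-\mathcal Du(i/\ell)$ and $\ell^\beta(L\bm u_\ell)_i-\mathcal Lu(i/\ell)$ tend to zero
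uniformly in $i$. The first fact is the consistency of the weights for smooth compactly supported functions
\cite{MT,TZD,HSC}, and the second is the convergence of Riemann sums. By the decay of the weights, both
$\ell^\beta|(D\bm u_\ell)_i|$ and $\ell^\beta|(L\bm u_\ell)_i|$ are at most $C_u(1+i/\ell)^{-1-\beta}$. The same
statements hold for $w$, and for $D^T$ with $\mathcal D'$.

We now use $\la i\ra\le i$, dominated convergence, and $\|\bm x_\ell\|_H\gtrsim\|\Delta^{-1}\bm x_\ell\|$. After
the common factor $\ell^{1-\beta}$ cancels, the square of the double upper limit is at most a constant,
independent of $u$ and $w$, times
\begin{equation}
\frac{\int_0^\infty x^\beta\big(|\varsigma p\mathcal Lw-\kappa\mathcal Du|^2
+|\varsigma q\mathcal Lu-\kappa\mathcal D'w|^2\big)\,dx}{\int_0^\infty x^{-\beta}(|u|^2+|w|^2)\,dx}.
\label{quot}
\end{equation}

\emph{Step 2: the Mellin symbol.} Put $z=(\beta-1)/2+\ii y$ and write
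$u(x)=\frac1{2\pi}\int_{\mathbb R}\check u(y)x^z\,dy$. By Plancherel's theorem,
$\int_0^\infty x^{-\beta}|u|^2dx=\frac1{2\pi}\int|\check u|^2dy$. Let
$\Lambda(y)=\pi^{-1}|\Gamma(\frac{\beta+1}2+\ii y)|^2$. We use the Mellin formulae for fractional derivatives
\cite{SKM}, the beta integral and the reflection formula. They show that the operators
$-x^\beta{}_0D_x^\beta$, $-x^\beta{}_xD_\infty^\beta$ and $x^\beta\mathcal L$ multiply $\check u$, respectively,
by
\begin{gather*}
-\frac{\Gamma(z+1)}{\Gamma(z+1-\beta)}=\Lambda\sin(\chi-\ii\pi y),\qquad
-\frac{\Gamma(\beta-z)}{\Gamma(-z)}=\Lambda\sin(\chi+\ii\pi y),\\
\frac{\Gamma(z+1)\Gamma(\beta-z)}{\Gamma(-\beta)\Gamma(1+\beta)}=\Lambda\sin2\chi .
\end{gather*}
Hence (\ref{quot}) equals $\|\Sigma\,(\check u,\check w)^T\|_{L^2}^2/\|(\check u,\check w)\|_{L^2}^2$, where
\[
\Sigma(y)=\Lambda(y)\begin{bmatrix}-\kappa\,m(y)&\varsigma p\sin2\chi\\
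\varsigma q\sin2\chi&-\kappa\,\overline{m(y)}\end{bmatrix},
\]
\[
m(y)=\sin\chi\cosh\pi y+\ii(q-p)\cos\chi\sinh\pi y .
\]
The matrix $\Sigma(y)$ is singular exactly when $|\kappa|\,|m(y)|=\sqrt{pq}\sin2\chi=s_*\sin\chi$. The function
$|m|$ takes every value in $[\sin\chi,\infty)$, and $0<|\kappa|\le s_*$. So $\Sigma(y_0)$ has a null vector
$(c_1,c_2)^T\ne0$ for some $y_0$.

Take a nonzero $\Phi\in C_c^\infty(\mathbb R)$ and set
$(u,w)=(c_1,c_2)\,x^{(\beta-1)/2+\ii y_0}\,\Phi(R^{-1}\log x)$. Its transform is $(c_1,c_2)$ times a Schwartz
function rescaled about $y_0$ to width $1/R$. Since $\Sigma$ is continuous and of polynomial growth, the
quotient (\ref{quot}) tends to zero as $R\to\infty$. The operators in (\ref{quot}) are real, so either the real
or the imaginary part of $(u,w)$ is nonzero and has a quotient that is no larger.
\end{proof}

\begin{theorem}\label{thm3}
Let the weights be {\rm(W1)}, {\rm(W2)} or {\rm(W3)}, let $\cP\in\{P,\PS\}$, and fix $p\in(0,1)$. Along any
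sequence (\ref{lim}) and for every fixed $k\ge1$, the $H$-GMRES residuals satisfy
\[
\liminf_{N\to\infty}\ \sup_{0\ne\bm r_0\in\mathbb R^n}\frac{\|\bm r_k\|_H}{\|\bm r_0\|_H}
\ge\frac{2\rho_*^k}{1+\rho_*^{2k}}\ge\rho_*^k .
\]
Moreover, for $\cP=P$ with {\rm(W1)} or {\rm(W2)}, every point of $\cI(s_*)$ is a limit of eigenvalues of
$P^{-1}A$.
\end{theorem}
\begin{proof}
We use the classical worst-case weights at Chebyshev points; compare \cite{Gr}. Let $\xi_0,\dots,\xi_k$ be the
extremal points of $\phi_{k,s_*}$ in $\cI(s_*)$, and let $l_j\ne0$ be the values at $0$ of the associated
Lagrange polynomials. Then $\phi(0)=\sum_jl_j\phi(\xi_j)$ whenever $\deg\phi\le k$. Both $l_j$ and
$\phi_{k,s_*}(\xi_j)$ alternate in sign, so $\sum_j|l_j|=1/e_k(s_*)$. If $\deg\phi\le k$ and $\phi(0)=1$, the
Cauchy--Schwarz inequality therefore gives
\begin{equation}
\sum_j|l_j|\,\phi(\xi_j)^2\ge e_k(s_*)^2\sum_j|l_j| .
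\label{CS}
\end{equation}

Fix $\varepsilon>0$, and choose profiles from Lemma \ref{qm} for each $\kappa_j=1/\xi_j-1$. Consider two of the
resulting vectors (\ref{quasi}), at scales $\ell\ll\ell'$. For large $N$, their supports are separated by a
distance of order $\ell'$. Since $|H_{ij}|\lesssim|i-j|^{-1-\beta}$ for $i\ne j$, their $H$-inner product is at
most of order $\ell\,\ell'^{-\beta}$. By Lemma \ref{hardy}, the product of their norms is at least of order
$(\ell\ell')^{(1-\beta)/2}$. The ratio is thus at most of order $(\ell/\ell')^{(1+\beta)/2}$, with a constant
depending on the profiles. Hence, by fixing large and widely separated scales, we obtain for all large $N$ real
vectors $\bm x^{(0)},\dots,\bm x^{(k)}$ with
\[
\|\bm x^{(j)}\|_H=1,\qquad\|(K-\kappa_j)\bm x^{(j)}\|_H\le\varepsilon,\qquad
|\bm x^{(i)T}H\bm x^{(j)}|\le\varepsilon\quad(i\ne j).
\]

Put $\bm r_0=(I+K)^k\sum_j|l_j|^{1/2}\xi_j^k\,\bm x^{(j)}$. For $0\le i\le k$, the vector
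$(\cP^{-1}A)^i\bm r_0$ involves only the nonnegative power $(I+K)^{k-i}$, which is bounded. Therefore
\[
\Big\|(\cP^{-1}A)^i\bm r_0-\sum_j|l_j|^{1/2}\xi_j^i\,\bm x^{(j)}\Big\|_H\le C'\varepsilon,
\]
where $C'$ is independent of $N$ and $\varepsilon$. So the $H$-Gram matrix of these $k+1$ Krylov vectors is
within a fixed multiple of $\varepsilon$ of the positive definite matrix
$(\sum_j|l_j|\xi_j^{i+i'})_{i,i'=0}^k$. As $\varepsilon\to0$, the ratio of $\|\phi(\cP^{-1}A)\bm r_0\|_H^2$ to
$\sum_j|l_j|\phi(\xi_j)^2$ thus tends to one, uniformly over nonzero real $\phi$ of degree at most $k$. With
(\ref{CS}) and (\ref{cheb}), this proves the lower bound.

For the last assertion, let $0<|\kappa|\le s_*$. If $\kappa$ is not an eigenvalue of $K$, then (\ref{calc}) and
the identity $(\kappa-K)^{-1}=\kappa^{-1}(I+K(\kappa-K)^{-1})$ give
\[
\|(\kappa-K)^{-1}\|_H\le\frac1{|\kappa|}\Big(1+\frac{2s}{\operatorname{dist}(\kappa,\operatorname{spec}K)}\Big).
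\]
By Lemma \ref{qm}, the left side tends to infinity, so $\operatorname{dist}(\kappa,\operatorname{spec}K)\to0$.
The case $\kappa=0$ follows by the triangle inequality.
\end{proof}

\begin{remark}
Taking $p=\frac12$ shows that neither the interval nor the factor in Theorem \ref{thm1} can be improved.
Theorems \ref{thm2} and \ref{thm3} together show that, for fixed $p$, the infimum of all $\rho$ admitting a
mesh-uniform bound $\|\bm r_k\|_H\le C\rho^k\|\bm r_0\|_H$ is exactly $\rho_*$. It vanishes if and only if
$d_+d_-=0$.
\end{remark}

\section{Numerical values of the convergence factor}
\label{sec4}
Table \ref{tab} evaluates the formula for $\rho_*$; it does not report experiments. The ratios $8:5$ and $9:4$
are those of Examples 1 and 2 in \cite{Gu}. In both examples $\gamma/(d_++d_-)$ is bounded, although the
diffusion in Example 2 vanishes at $t=0$. Theorem \ref{thm2} therefore applies to Strang's preconditioner with
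one constant for all time levels and all grids.

\begin{table}[ht]
\centering
\caption{The sharp factor $\rho_*$ for several orders $\beta$ and ratios $d_+:d_-$.}\label{tab}
\medskip
\begin{tabular}{cccccc}
\toprule
$d_+:d_-$&$\beta=1.2$&$\beta=1.3$&$\beta=1.5$&$\beta=1.8$&$\beta=1.9$\\
\midrule
$1:1$&0.727&0.613&0.414&0.158&0.079\\
$8:5$&0.671&0.579&0.399&0.154&0.077\\
$9:4$&0.594&0.524&0.371&0.146&0.073\\
$1:0$&0&0&0&0&0\\
\bottomrule
\end{tabular}
\end{table}

For Example 1 with $\beta=1.8$, the quantity $\rho_*^k$ falls below the tolerance $10^{-12}$ of \cite{Gu} at
$k=15$. The 6 to 10 conjugate gradient squared (CGS) steps reported there correspond to 12 to 20 matrix-vector
products. This comparison is only indicative. Our theorems do not cover CGS, and $\rho_*$ refers to the worst
right-hand side in the limit of fine grids. For smaller $\beta$, the reported counts are well below that limit.

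For every $\beta$ we have $\rho_*\le\sqrt{\min(d_+,d_-)/\max(d_+,d_-)}$. With unequal coefficients, the factor
therefore stays away from one as $\beta\to1$, although the constant $C$ may grow. With equal coefficients, the
factor tends to one. For that symmetric case without convection, the sine transform preconditioner of
\cite{HLNS}, with spectrum in $(\frac12,\frac32)$, has the better guarantee near $\beta=1$.

\section{Conclusions}
\label{sec5}
For the Toeplitz systems arising from (\ref{pde}), Strang-preconditioned GMRES in the energy inner product
converges independently of the step sizes whenever the cell P\'eclet number is bounded, and its optimal uniform
factor is $\rho_*$. The restricted skew-circulant preconditioner removes the condition on the P\'eclet number.
For (W1) and (W2) it also makes the problem self-adjoint, with an explicit and optimal spectral interval.

For (W3) and for Strang's preconditioner we have not shown that the whole spectrum is real, and the constant in
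Theorem \ref{thm2} is not explicit. Coefficients depending on $x$ and several space dimensions remain open,
since the definiteness of $J(P-A)$ used here relies on the one-dimensional Toeplitz structure.

\end{document}
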